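# Shrinking projection methods for semigroups of relatively nonexpansive mappings, with an exact condition on the means in the right cancellative case

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We extend a strong convergence theorem of Plubtieng and Thammathiwat from sequences to semigroups of relatively nonexpansive mappings with measurable orbits. In a 2-uniformly convex and uniformly smooth Banach space, and under the usual kind of bounds on the parameters, the shrinking projection method finds a common fixed point which solves an equilibrium problem and a variational inequality, provided that one exists. The semigroup enters through a sequence of means, and we require only that this sequence is *not trapped*, a combinatorial condition. For discrete right cancellative semigroups with identity, the condition is also necessary for convergence in all such spaces and for all such problems. Every sequence of means which is asymptotically left invariant on all measurable sets satisfies it. This answers a question of Plubtieng and Thammathiwat on abelian and amenable semigroups. We give applications to nonamenable groups, one-parameter semigroups and weighted averages of iterates.

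**KEYWORDS:** Relatively nonexpansive mapping; Semigroup; Invariant mean; Equilibrium problem; Variational inequality problem; Strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E$ with dual $E^*$. For $A:C\to E^*$ and $f:C\times C\to\mathbb R$, the variational inequality problem and the equilibrium problem [2] ask, respectively, for a point of
$$VI(A,C)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \ \forall y\in C\},\qquad EP(f)=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\}.$$
Given $\alpha>0$, we call $A$ *$\alpha$-inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

In 2008, Takahashi, Takeuchi and Kubota [17] introduced the shrinking projection method, and Takahashi and Zembayashi [18] adapted it to equilibrium problems in Banach spaces. In 2010, Plubtieng and Thammathiwat [15] combined it with the projection step of Iiduka and Takahashi [5]. For $x_0\in E$, $C_1=C$ and $x_1=\Pi_Cx_0$, their scheme is
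$$
\begin{cases}
z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_nz_n),\\
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{1}
$$
The notation is explained in Section 2. They proved strong convergence in 2-uniformly convex and uniformly smooth spaces when $\{T_n\}$ is a sequence of relatively nonexpansive mappings with the NST\*-condition and $A$ is inverse-strongly monotone with
$$\|Ay\|\le\|Ay-Au\|\qquad(y\in C,\ u\in VI(A,C)).\tag{2}$$
In [15, Remark 3.3] they raised the problem of treating abelian or amenable semigroups.

Later, Nakajo [13] showed for a hybrid method that (2) is not needed. Countable families have been studied under weak hypotheses by Kimura, Nakajo and Takahashi [9], Boonchari and Saejung [3] and, recently, Uba [19]. Kimura and Takahashi [10] allowed an arbitrary family by imposing, at every step, one constraint for each of its members.

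On the other hand, semigroups are usually handled by averaging their orbits against asymptotically invariant means; see Lau, Miyake and Takahashi [11] and Takahashi [16]. The work closest to ours is that of Kim [7, 8]. It concerns Halpern and Ishikawa type iterations for the fixed point problem of a reversible semigroup of relatively nonexpansive mappings, again with asymptotically left invariant means.

In this paper we determine which means can be used in (1). We take for $JT_nx$ the average of $JT(s)x$ with respect to a mean $\mu_n$ and prove the following.

- Under the hypotheses (H1)–(H3) below, the scheme converges to a common solution, if there is one, whenever $\{\mu_n\}$ is not trapped (Theorem 3.1). No amenability, reversibility or continuity of the mappings is assumed. This theorem also contains [15, Theorem 3.1].
- Setwise asymptotic left invariance implies that $\{\mu_n\}$ is not trapped (Theorem 3.3). This settles the problem in [15, Remark 3.3].
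- For a discrete right cancellative semigroup with identity, every trapped sequence fails on some problem in some 2-uniformly convex and uniformly smooth space (Theorem 3.6).

Section 2 collects definitions and known lemmas. Section 3 contains the three theorems. In Section 4 we apply them to several concrete families of means, which need not be asymptotically invariant.

## 2. Preliminaries

Let $E$ be uniformly convex and uniformly smooth. The normalized duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, is then a norm-to-norm homeomorphism of $E$ onto $E^*$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, the function $\phi(x,J^{-1}\,\cdot)$ is convex, and
$$\phi(u,x)=\phi(u,z)+\phi(z,x)+2\langle u-z,Jz-Jx\rangle.\tag{3}$$
The space is *2-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^2$. In that case there is $\kappa>0$ with
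$$\phi(x,y)\ge\kappa\|x-y\|^2\qquad(x,y\in E);$$
see [20]. We let $\kappa$ be the largest such constant. The *generalized projection* $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.1.** [1, 6] *For $x\in E$ and $z\in C$, one has $z=\Pi_Cx$ if and only if $\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. In that case $\phi(y,z)+\phi(z,x)\le\phi(y,x)$ for all $y\in C$.*

**Lemma 2.2.** [6] *If $\phi(v_n,w_n)\to0$ and one of the two sequences is bounded, then $\|v_n-w_n\|\to0$.*

We use the standard conditions on $f$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3.** [2, 18] *Under (A1)–(A4), the set $EP(f)$ is closed and convex. For $r>0$ and $x\in E$ there is a unique $z\in C$ with $f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. It satisfies $\phi(u,z)+\phi(z,x)\le\phi(u,x)$ for all $u\in EP(f)$.*

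A mapping $T:C\to C$ with fixed point set $F(T)$ is *relatively nonexpansive* if

- (R1) $F(T)\ne\emptyset$;
- (R2) $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$ and $x\in C$;
- (R3) $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $v\in F(T)$.

The set $F(T)$ is then closed and convex [12]. A sequence $\{T_n\}$ has the *NST\*-condition* if every bounded sequence $\{v_n\}\subset C$ with $v_n-T_nv_n\to0$ and $v_{n+1}-v_n\to0$ has all its weak cluster points in $\bigcap_nF(T_n)$.

Let $S$ be a semigroup with identity $e$, and write $t^{-1}Q=\{s\in S:ts\in Q\}$. We fix a σ-algebra $\Sigma$ on $S$ with $t^{-1}Q\in\Sigma$ for all $t\in S$ and $Q\in\Sigma$. We call $S$ *discrete* if $\Sigma$ consists of all subsets, and *right cancellative* if $ts=t's$ implies $t=t'$.

A *mean* $\mu$ is a finitely additive probability on $\Sigma$. Equivalently, it is a positive normalized functional $g\mapsto\int g\,d\mu$ on the bounded measurable functions. A sequence of means is *asymptotically left invariant* if
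$$\mu_n(Q)-\mu_n(t^{-1}Q)\to0\qquad(t\in S,\ Q\in\Sigma).$$
No uniformity in $Q$ is required.

A *relatively nonexpansive representation* of $S$ on $C$ is a family $\mathcal S=\{T(s):s\in S\}$ of relatively nonexpansive mappings such that

- $T(e)=I$ and $T(st)=T(s)T(t)$;
- $F(\mathcal S):=\bigcap_sF(T(s))\ne\emptyset$;
- $s\mapsto\phi(v,T(s)x)$ is measurable for all $v\in E$ and $x\in C$.

The requirement $T(e)=I$ costs nothing, since a new identity can always be adjoined. Orbits are bounded by (R2). Hence for each mean $\mu$ we may define $T_\mu:C\to E$ by
$$\langle v,JT_\mu x\rangle=\int\langle v,JT(s)x\rangle\,d\mu(s)\qquad(v\in E).$$
In a Hilbert space this is the usual average of the orbit. The next lemma is a form of the familiar variance identity for Bregman distances.

**Lemma 2.4.** *Let $u\in F(\mathcal S)$, $x\in C$ and $v\in E$. Then*
$$0\le\int\phi(v,T(s)x)\,d\mu(s)-\phi(v,T_\mu x)\le\phi(u,x)-\phi(u,T_\mu x).$$

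*Proof.* The middle expression equals $\int\|T(s)x\|^2d\mu(s)-\|T_\mu x\|^2$, so it does not depend on $v$. Take $v=T_\mu x$ for the first inequality. Take $v=u$ and use (R2) for the second. □

**Lemma 2.5.** (Phillips [14]) *Let $\{\nu_k\}$ be a bounded sequence of finitely additive real measures on all subsets of $\mathbb N$. If $\nu_k(I)\to0$ for every $I\subset\mathbb N$, then $\sum_j|\nu_k(\{j\})|\to0$.*

## 3. Main results

We first introduce the condition on the means.

**Definition.** A sequence $\{B_n\}\subset\Sigma$ with $e\in B_n$ for all $n$ is a *trap* if each $t\in S$ satisfies one of

- (i) $tB_n\subset B_n$ for all $n$,
- (ii) $tB_n\cap B_n=\emptyset$ for all sufficiently large $n$,

and at least one $t$ satisfies (ii). A sequence of means $\{\mu_n\}$ is *trapped* if $\mu_n(B_n)\to1$ for some trap.

The set $H$ of all $t$ satisfying (i) is the *stabilizer* of the trap. It is a proper subsemigroup of $S$, and $e\in H\subset B_n$ for all $n$.

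Our standing hypotheses are the following.

- **(H1)** $E$ is uniformly convex and uniformly smooth, $C\subset E$ is nonempty, closed and convex, and $f$ satisfies (A1)–(A4).
- **(H2)** Either $A=0$, or else $E$ is 2-uniformly convex, $A:C\to E^*$ is $\alpha$-inverse-strongly monotone and $\{\lambda_n\}\subset[a,b]$ with $0<a\le b<2\alpha\kappa$.
- **(H3)** $\alpha_n\in[0,1]$, $\limsup_n\alpha_n<1$, $r_n>0$ and $\limsup_nr_n>0$.

**Theorem 3.1.** *Assume (H1)–(H3). Let $\{T_n\}$ and $D$ be given in one of the following ways.*

*(I) The $T_n:C\to C$ are relatively nonexpansive and satisfy the NST\*-condition, and $D=\bigcap_nF(T_n)$.*

*(II) $\mathcal S$ is a relatively nonexpansive representation of $S$ on $C$, the sequence of means $\{\mu_n\}$ is not trapped, $T_n=T_{\mu_n}$, and $D=F(\mathcal S)$.*

*If $F:=D\cap EP(f)\cap VI(A,C)\ne\emptyset$, then for every $x_0\in E$ the scheme (1) is well defined, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $\Pi_Fx_0$.*

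*Proof.* ***Step 1.*** *The scheme is well defined and $F\subset C_n$.*

The set $VI(A,C)$ is closed and convex because $A$ is monotone and continuous. Hence so is $F$. Each $C_{n+1}$ is obtained from $C_n$ by one continuous affine inequality, so these sets are closed and convex too.

Suppose that $F\subset C_n$, and let $u\in F$. If $A\neq0$, then (3) and Lemma 2.1 give
$$\phi(u,x_n)-\phi(u,z_n)\ge\kappa\|z_n-x_n\|^2+2\lambda_n\langle z_n-u,Ax_n\rangle .$$
Since $\langle z_n-u,Au\rangle\ge0$, we also have
$$\langle z_n-u,Ax_n\rangle\ge\alpha\|Ax_n-Au\|^2-\|z_n-x_n\|\,\|Ax_n-Au\|\ge-\frac{\|z_n-x_n\|^2}{4\alpha}.$$
Thus $\phi(u,z_n)\le\phi(u,x_n)-\eta\|z_n-x_n\|^2$ with $\eta=\kappa-b/(2\alpha)>0$. If $A=0$, then $z_n=x_n$ and the same inequality holds with $\eta=1$.

By (R2) or Lemma 2.4, $\phi(u,T_nz_n)\le\phi(u,z_n)$. Convexity gives $\phi(u,y_n)\le\alpha_n\phi(u,x_n)+(1-\alpha_n)\phi(u,z_n)$. With Lemma 2.3 we obtain
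$$\phi(u_n,y_n)+(1-\alpha_n)\eta\|z_n-x_n\|^2\le\phi(u,x_n)-\phi(u,u_n).\tag{4}$$
In particular $u\in C_{n+1}$, and the claim follows by induction.

***Step 2.*** *$\{x_n\}$ and $\{u_n\}$ converge to a point $q\in C$.*

The sequence $\phi(x_n,x_0)$ is nondecreasing, and
$$\phi(x_n,x_0)\le\phi(u,x_0)\qquad(u\in F).\tag{5}$$
So it converges, and $\{x_n\}$ is bounded. For $m>n$, Lemma 2.1 gives $\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0)$. By Lemma 2.2, $\{x_n\}$ is a Cauchy sequence. Let $q$ be its limit. From $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)\to0$ we get $u_n\to q$.

***Step 3.*** *$y_n\to q$, $z_n\to q$ and $T_nz_n\to q$.*

The right side of (4) tends to zero. The first two assertions follow from Lemma 2.2 and (H3). For large $n$,
$$JT_nz_n=Jx_n+\frac{Jy_n-Jx_n}{1-\alpha_n}\to Jq,$$
which gives the third.

***Step 4.*** *$q\in D$.*

In case (I) this follows from Step 3 and the NST\*-condition. In case (II), fix $u\in F$. Lemma 2.4 and Step 3 give
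$$\sigma_n:=\int\phi(q,T(s)z_n)\,d\mu_n(s)\le\phi(q,T_nz_n)+\phi(u,z_n)-\phi(u,T_nz_n)\to0 .$$
Put $\delta_n=\sqrt{\sigma_n}+\phi(q,z_n)+1/n$ and
$$B_n=\{s\in S:\phi(q,T(s)z_n)\le\delta_n\}\in\Sigma .$$
Then $\delta_n\to0$, $e\in B_n$ and $\mu_n(S\setminus B_n)\le\sigma_n/\delta_n\to0$.

Let $t\in S$. If $T(t)q=q$, then (R2) gives $\phi(q,T(ts)z_n)\le\phi(q,T(s)z_n)$. Hence $tB_n\subset B_n$ for all $n$.

Next suppose that, for infinitely many $n$, there is $s_n\in B_n$ with $ts_n\in B_n$. Along these indices, Lemma 2.2 shows that both $T(s_n)z_n$ and $T(t)T(s_n)z_n$ tend to $q$. Then $T(t)q=q$ by (R3). Therefore $T(t)q\ne q$ implies $tB_n\cap B_n=\emptyset$ for large $n$.

If $q\notin F(\mathcal S)$, it follows that $\{B_n\}$ is a trap with $\mu_n(B_n)\to1$. This is excluded by hypothesis.

***Step 5.*** *$q\in EP(f)$.*

For $y\in C$, (A2) gives $r_nf(y,u_n)\le\langle y-u_n,Ju_n-Jy_n\rangle\to0$. Passing to a subsequence on which $r_n$ is bounded away from zero and using (A4), we get $f(y,q)\le0$.

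Apply this to $y_\tau=\tau y+(1-\tau)q$ with $0<\tau<1$. By (A1) and (A4), $0=f(y_\tau,y_\tau)\le\tau f(y_\tau,y)$. Now (A3) yields $f(q,y)\ge0$.

***Step 6.*** *$q\in VI(A,C)$ and $q=\Pi_Fx_0$.*

The first assertion is trivial if $A=0$. Otherwise Lemma 2.1 gives
$$\langle y-z_n,Ax_n\rangle\ge-a^{-1}\|y-z_n\|\,\|Jz_n-Jx_n\|\qquad(y\in C),$$
and hence $\langle y-q,Aq\rangle\ge0$. Thus $q\in F$. Letting $n\to\infty$ in (5) shows that $q=\Pi_Fx_0$. □

**Remark 3.2.** In [15] the steps satisfy $b<c^2\alpha/2$, where $\langle x-y,Jx-Jy\rangle\ge\frac{c^2}2\|x-y\|^2$. Integrating this inequality along a segment gives $\kappa\ge c^2/2$. So case (I) contains [15, Theorem 3.1], without (2) and without a lower bound on $\alpha_n$. These relaxations rest on known ideas: the estimate for $z_n$ follows Nakajo [13], and the use of strong limits follows [9, 10]. Our contribution is case (II) and the results below.

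If $\mu_n(Q)-\mu_n(t^{-1}Q)\to0$ uniformly in $Q$ for each $t$, then clearly $\{\mu_n\}$ is not trapped. Without uniformity this is not evident, because the sets of a trap vary with $n$.

**Theorem 3.3.** *An asymptotically left invariant sequence of means on $\Sigma$ is not trapped.*

*Proof.* Suppose that $\{B_n\}$ is a trap with stabilizer $H$ and that $\varepsilon_n:=1-\mu_n(B_n)\to0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$\mu(Q)=\lim_{\mathcal U}\mu_n(Q),\qquad\delta=\lim_{\mathcal U}\mu(B_n).$$
Then $\mu$ is a mean, and $\mu(t^{-1}Q)=\mu(Q)$ for all $t$ and $Q$.

***Step 1.*** *$\delta>0$.*

Suppose that $\delta=0$. We choose $n_1<n_2<\cdots$ inductively so that
$$\mu(B_{n_k})<2^{-k-1},\qquad\mu_{n_k}(W_k)<\tfrac12,\qquad\text{where }W_k=\bigcup_{j<k}B_{n_j}.$$
This is possible because $\mu(W_k)<\frac12$, so each requirement holds on a set of indices in $\mathcal U$. The sets $Q_k=B_{n_k}\setminus W_k$ are disjoint.

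Fix $t\notin H$. For $I\subset\mathbb N$ put $Q_I=\bigcup_{j\in I}Q_j\in\Sigma$ and
$$\nu_k(I)=\mu_{n_k}(Q_I)-\mu_{n_k}(t^{-1}Q_I).$$
Then $\nu_k(I)\to0$ for every $I$, so $\nu_k(\{k\})\to0$ by Lemma 2.5. However, $t^{-1}B_n$ is disjoint from $B_n$ for large $n$. Hence $\nu_k(\{k\})\ge\frac12-2\varepsilon_{n_k}$ for large $k$, a contradiction.

***Step 2.*** *$H$ is one class of a finite partition of $S$ whose classes are permuted by right multiplication.*

Define
$$K(s,t)=\lim_{\mathcal U}\mu(s^{-1}B_n\cap t^{-1}B_n).$$
Invariance of $\mu$ gives $K(s,s)=\delta$ and $K(sr,tr)=K(s,t)$. Also $K(e,t)=\delta$ for $t\in H$, and $K(e,t)=0$ for $t\notin H$.

Write $s\sim t$ if $K(s,t)=\delta$, that is, if $\lim_{\mathcal U}\mu(s^{-1}B_n\,\triangle\,t^{-1}B_n)=0$. This is an equivalence relation, and $K(s,t)$ depends only on the classes of $s$ and $t$. The class of $e$ is $H$, and
$$s\sim t\iff sr\sim tr.\tag{6}$$

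We now argue as in Poincaré's recurrence theorem. For any $s_1,\dots,s_N$ we have $1\ge N\delta-\sum_{i<j}K(s_i,s_j)$. Hence
$$N>1/\delta\ \Longrightarrow\ K(s_i,s_j)>0\text{ for some }i<j.\tag{7}$$
Applied to the powers of an element $s$, this gives $i<j$ with $K(e,s^{j-i})=K(s^i,s^j)>0$. So $r=s^{j-i-1}$ satisfies $sr\sim e$.

If $K(s,t)>0$, then $K(e,tr)=K(sr,tr)>0$. Hence $tr\sim e\sim sr$, and $t\sim s$ by (6). By (7) there are therefore at most $1/\delta$ classes. By (6), right multiplication by any $r\in S$ induces a permutation $\pi_r$ of the classes.

***Step 3.*** *$B_n=H$ for large $n$.*

The permutations $\pi_r$ form a finite set closed under composition, hence a group. Choose a finite set $R\subset S$ representing all of them. Let $n$ be so large that $rB_n\cap B_n=\emptyset$ for all $r\in R\setminus H$.

Given $s\in B_n$, take $r\in R$ with $\pi_r=\pi_s^{-1}$. Then $rs\in H\subset B_n$, so $rB_n$ meets $B_n$ and $r\in H$. It follows that $s\sim rs\sim e$. Thus $B_n=H$.

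Step 3 gives $\mu(H)=1$, and so $\delta=1$. By Step 2 there is only one class. Then $H=S$, a contradiction. □

**Corollary 3.4.** *Assume (H1)–(H3). Let $\mathcal S$ be a relatively nonexpansive representation of $S$ on $C$ with $F=F(\mathcal S)\cap EP(f)\cap VI(A,C)\ne\emptyset$. Let $\{\mu_n\}$ be asymptotically left invariant. Then (1) with $T_n=T_{\mu_n}$ converges strongly to $\Pi_Fx_0$.*

Every left amenable semigroup carries such a sequence, for instance a constant one. Every abelian semigroup is left amenable [4]. This answers [15, Remark 3.3].

We turn to the converse. The following lemma converts a trap into an action on the positive cone $\ell^2_+(\Gamma)$. We write $\mathbf 1_\gamma$ for the unit vectors.

**Lemma 3.5.** *Let $S$ be right cancellative and let $\{B_n\}$ be a trap. Let $a_n,b_n>0$, with the $b_n$ distinct. Then there are a set $\Gamma$, distinct points $\gamma_0,\gamma_1\in\Gamma$, subsets $\Gamma_t\subset\Gamma$ for $t\in S$, and an action $U$ of $S$ on $\ell^2_+(\Gamma)$ with $U(e)=I$, such that:*

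*(a) $\|U(t)y\|_2=\|y\|_2$;*

*(b) $(U(t)y)(\gamma)\ge y(\gamma)$ for $\gamma\in\Gamma_t$;*

*(c) for each $t$ there is $c_t>0$ such that $\sup_{\gamma\ne\gamma_0}|(U(t)y)(\gamma)-y(\gamma)|<c_t$ implies $y(\gamma)\cdot(U(t)y)(\gamma)=0$ for all $\gamma\notin\Gamma_t$;*

*(d) $\gamma_0\notin\Gamma_t$ for some $t$;*

*(e) the $\gamma_0$-coordinate of $U(s)(a_n\mathbf 1_{\gamma_0}+b_n\mathbf 1_{\gamma_1})$ is $a_n$ if $s\in B_n$, and $0$ otherwise.*

*Proof.* Let $H$ be the stabilizer of the trap. For $h\in H$ we have $rh\in H$ if and only if $r\in H$. Indeed, if $rh\in H$, then $rh\in rB_n\cap B_n$ for all $n$, and the converse is clear.

Write $s\approx s'$ if $\{r:rs\in H\}=\{r:rs'\in H\}$. Then $S$ acts on $S/{\approx}$ by left multiplication, and $t$ fixes the class $[e]$ exactly when $t\in H$. It also acts on itself by left multiplication, and by cancellation no $t\ne e$ has a fixed point there. Let $\Omega$ be the disjoint union of these two $S$-sets.

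Let $\Lambda\supset\{0,1,2,\dots\}$ be a set of *labels* of cardinality $\mathfrak m=2^{\max(|S|,\aleph_0)}$. Put
$$\Gamma=\Omega\times\Lambda,\qquad\Gamma_t=\{(\omega,l):t\omega=\omega\},\qquad\gamma_0=([e],0),\qquad\gamma_1=(e,0).$$
Then (d) holds because $H\ne S$. We partition $\ell^2_+(\Gamma)$ into blocks and define the action on each block.

*Special blocks.* Put $\gamma_{n,e}=\gamma_1$, and $\gamma_{n,s}=(s,n)$ for $s\ne e$. Define
$$p_{n,s}=\begin{cases}a_n\mathbf 1_{\gamma_0}+b_n\mathbf 1_{\gamma_{n,s}},&s\in B_n,\\ (a_n^2+b_n^2)^{1/2}\,\mathbf 1_{\gamma_{n,s}},&s\notin B_n.\end{cases}$$
These points are pairwise distinct. Set $U(t)p_{n,s}=p_{n,ts}$. Then (a) holds on these blocks, and so does (e).

Properties (b) and (c) are trivial for $t=e$, so let $t\ne e$. Then $\gamma_{n,s}\notin\Gamma_t$, and $p_{n,ts}$ vanishes at $\gamma_{n,s}$. Only the coordinate $\gamma_0$ remains to be checked. If $t\in H$, then $\gamma_0\in\Gamma_t$, and (b) follows from $tB_n\subset B_n$. If $t\notin H$, the product in (c) is nonzero at $\gamma_0$ only when $s$ and $ts$ both lie in $B_n$. This occurs for finitely many $n$, and then the coordinate $\gamma_{n,s}$ changes by $b_n$. So (c) holds with any positive $c_t$ below these finitely many numbers $b_n$.

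*Other blocks.* The cone has cardinality $\mathfrak m^{\aleph_0}=\mathfrak m$. Well-order it so that each point has fewer than $\mathfrak m$ predecessors, and proceed by transfinite recursion. Every block will involve only countably many labels. Hence fewer than $\mathfrak m$ labels are in use at any stage.

Let $x$ be the first point not yet in a block. Let $I$ be its support, which is countable, and let $\omega_i$ be the first component of $i\in I$. Choose distinct labels $l_i$, $i\in I$, which occur neither in $I$ nor in any earlier block. Define an injection $\iota:I\times\Omega\to\Gamma$ by
$$\iota(i,\omega_i)=i,\qquad\iota(i,\omega)=(\omega,l_i)\quad(\omega\ne\omega_i).$$
The new block consists of the points
$$x^s=\sum_{i\in I}x(i)\,\mathbf 1_{\iota(i,s\omega_i)}\qquad(s\in S).$$
We have $x^e=x$. Each $x^s\ne x$ involves a new label, so the block is disjoint from all earlier ones. Since $x^s=x^{s'}$ exactly when $s\omega_i=s'\omega_i$ for all $i$, the formula $U(t)x^s=x^{ts}$ defines an action on the block.

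This action preserves norms. It keeps each nonzero coordinate in $\Gamma_t$ and replaces each nonzero coordinate outside $\Gamma_t$ by zero. Hence (a)–(c) hold on this block. □

**Theorem 3.6.** *Let $S$ be a discrete right cancellative semigroup with identity, and let $\{\mu_n\}$ be a sequence of means on $S$. The following are equivalent.*

*(1) $\{\mu_n\}$ is not trapped.*

*(2) For every 2-uniformly convex and uniformly smooth space, all data satisfying (H1)–(H3), every relatively nonexpansive representation $\mathcal S$ with $F=F(\mathcal S)\cap EP(f)\cap VI(A,C)\ne\emptyset$, and every $x_0$, the scheme with $T_n=T_{\mu_n}$ converges strongly to $\Pi_Fx_0$.*

*Proof.* The first statement implies the second by Theorem 3.1. Conversely, let $\{B_n\}$ be a trap with $\varepsilon_n=1-\mu_n(B_n)\to0$. Replacing finitely many $B_n$ by $S$, we may assume that $\varepsilon_n\le\frac14$ for all $n$. We construct a problem on which the scheme fails. Since $\varepsilon_n$ may tend to zero arbitrarily slowly, the norm will be adapted to this sequence.

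***Step 1.*** *A function of one variable.*

Put $\theta_1=1$ and $\theta_{n+1}=\theta_n^2/6$. Choose a nonatomic probability measure $\rho$ on $[1,2]$ with $\rho([1,1+\theta_n])\ge4\varepsilon_n$ for all $n$. For example, give its distribution function the value $4\sup_{k\ge n}\varepsilon_k$ at $1+\theta_n$ for $n\ge2$, and interpolate linearly. Define
$$N(a,\tau)=\int\max\{|a|,b|\tau|\}\,d\rho(b)\qquad((a,\tau)\in\mathbb R^2).$$
This is a seminorm with $N(a,\tau)^2\le4(a^2+\tau^2)$. It is differentiable away from the origin because $\rho$ has no atoms. For $a\ge0$ put
$$j(a)=\frac12\frac{d}{da}\big(a^2+N(a,1)^2\big)=a+N(a,1)\,\rho([0,a]),\qquad m(a)=2\int_0^ab\,dj(b).$$
Both $j$ and $m$ are increasing homeomorphisms of $[0,\infty)$, and $j(a)-a$ is nondecreasing. Moreover,
$$j(1)=1,\qquad j(2)\le4,\qquad m(2)\le16,\qquad j(1+\theta_n)-1\ge4\varepsilon_n.\tag{8}$$

***Step 2.*** *A scalar recursion.*

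Starting from $\xi_1=2$, define $b_n$, $\zeta_n$, $\upsilon_n$ and $\xi_{n+1}$ by
$$b_n=\frac{\xi_n-1}8,\qquad j(\zeta_n)=j(\xi_n)-b_n,\qquad j(\upsilon_n)=\frac{j(\xi_n)+(1-\varepsilon_n)j(\zeta_n)}2,$$
$$\xi_{n+1}=\frac1{j(\xi_n)-j(\upsilon_n)}\int_{\upsilon_n}^{\xi_n}b\,dj(b).$$
We claim that $1+\theta_n\le\xi_n\le2$ and that $\{\xi_n\}$ is strictly decreasing.

Assume the bounds for $n$, and put $L=j(\xi_n)-1$. By (8), $\max\{\xi_n-1,4\varepsilon_n\}\le L\le3$. Hence $1<\zeta_n<\xi_n$, and
$$0<j(\xi_n)-j(\upsilon_n)=\frac{b_n+\varepsilon_nj(\zeta_n)}2\le\frac L{16}+\frac L2<L.$$
Thus $1<\upsilon_n<\xi_{n+1}<\xi_n$. The barycenter of $dj$ on $[\upsilon_n,\xi_n]$ is at least its barycenter on $[1,\xi_n]$, and $dj$ dominates Lebesgue measure. Therefore
$$\xi_{n+1}-1\ge\frac1L\int_1^{\xi_n}(b-1)\,dj(b)\ge\frac{(\xi_n-1)^2}6\ge\theta_{n+1}.$$
This proves the claim. In particular the $b_n$ are positive and distinct.

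***Step 3.*** *The space.*

Apply Lemma 3.5 with these $b_n$ and with $a_n=m(\zeta_n)^{1/2}$. Let $E=\ell^2(\Gamma)\times\mathbb R$, with
$$\|(x,\tau)\|^2=\|x\|_2^2+\tau^2+N(x(\gamma_0),\tau)^2.$$
This is the $\ell^2$-sum of a Hilbert space and a smooth two-dimensional space, so it is uniformly smooth. Its squared norm is the squared Hilbert norm plus a convex function, and it is at most five times the squared Hilbert norm. Hence $E$ is 2-uniformly convex, with $\kappa\ge\frac15$.

Let $C=\ell^2_+(\Gamma)\times\{1\}$. We denote points of $C$ by their first components. Write $o=(0,1)$, $d=\mathbf 1_{\gamma_0}$ and $x^\perp=x-x(\gamma_0)d$. Differentiating the norm gives, for $y\in C$ and $h\in\ell^2(\Gamma)$,
$$\langle(h,0),Jy\rangle=h(\gamma_0)\,j(y(\gamma_0))+\langle h^\perp,y^\perp\rangle.\tag{9}$$
Consequently, for $u,y\in C$,
$$\phi(o,y)=m(y(\gamma_0))+\|y^\perp\|_2^2,\qquad\phi(u,y)=\phi(o,y)+\|u\|^2-\|o\|^2-2\langle u-o,Jy\rangle.\tag{10}$$

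***Step 4.*** *The representation.*

Let $\Phi:C\to C$ be the bijection which replaces $y(\gamma_0)$ by $m(y(\gamma_0))^{1/2}$ and keeps the other coordinates. Put $T(t)=\Phi^{-1}U(t)\Phi$. Properties (b) and (c) of Lemma 3.5 hold for $T(t)$ as well. By (10), property (a) becomes $\phi(o,T(t)y)=\phi(o,y)$.

Let $D_t$ be the set of points of $C$ supported in $\Gamma_t$. It contains $o$, and its points are fixed by $T(t)$, by (a) and (b).

Suppose that $v_k\rightharpoonup v$ and $T(t)v_k-v_k\to0$. For $\gamma\notin\Gamma_t$ and large $k$, property (c) gives
$$v_k(\gamma)\le|(T(t)v_k)(\gamma)-v_k(\gamma)|\to0.$$
So $v\in D_t$. This proves (R3) and also $F(T(t))=D_t$.

For $u\in D_t$, (9) and (b) give $\langle u-o,JT(t)y\rangle\ge\langle u-o,Jy\rangle$. Now (R2) follows from (10). Thus $\mathcal S=\{T(t)\}$ is a relatively nonexpansive representation.

***Step 5.*** *The remaining data.*

Let $v^*(x,\tau)=x(\gamma_0)-x(\gamma_1)$, so that $\|v^*\|^2\le2$. Define
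$$Ax=\max\{v^*(x)-1,0\}\,v^*,\qquad f(x,y)=3\|y^\perp\|_2-3\|x^\perp\|_2 .$$
Then $A$ is $\frac12$-inverse-strongly monotone and $f$ satisfies (A1)–(A4). Take $\lambda_n=\frac18$, $\alpha_n=\frac12$, $r_n=1$ and $x_0=2d\in C$. Hypotheses (H1)–(H3) hold.

We have $Ao=0$ and $EP(f)=\{ad:a\ge0\}$. Property (d) therefore gives $F=\{o\}$.

***Step 6.*** *$x_n=\xi_nd$ for all $n$.*

This holds for $n=1$. Assume it for $n$. Then $\lambda_nAx_n=b_nv^*$, so (9) and Lemma 2.1 give
$$z_n=\zeta_nd+b_n\mathbf 1_{\gamma_1}.$$
By (e), $(T(s)z_n)(\gamma_0)$ equals $\zeta_n$ for $s\in B_n$ and $0$ otherwise. Hence $\langle(d,0),Jy_n\rangle=j(\upsilon_n)$.

Also $\|(T(s)z_n)^\perp\|_2^2\le\phi(o,z_n)\le17$ for all $s$. So $|\langle(h,0),Jy_n\rangle|\le3\|h\|_2$ whenever $h(\gamma_0)=0$. The point $u=\upsilon_nd\in C$ therefore satisfies
$$f(u,y)+\langle y-u,Ju-Jy_n\rangle=3\|y^\perp\|_2-\langle(y^\perp,0),Jy_n\rangle\ge0\qquad(y\in C).$$
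By the uniqueness in Lemma 2.3, $u_n=\upsilon_nd$.

For $z\in C$, (9) and (10) now give
$$\phi(z,u_n)-\phi(z,x_n)=2\int_{\upsilon_n}^{\xi_n}(z(\gamma_0)-b)\,dj(b).$$
So the $n$th constraint is $z(\gamma_0)\le\xi_{n+1}$. Since $\{\xi_n\}$ decreases, $C_{n+1}=\{z\in C:z(\gamma_0)\le\xi_{n+1}\}$. Lemma 2.1 and (9) give $x_{n+1}=\xi_{n+1}d$.

Thus $x_n(\gamma_0)>1$ for every $n$, and $\{x_n\}$ does not converge to $o$, even weakly. □

**Remark 3.7.** The space in this proof is nonseparable, and the mappings need not be continuous. We do not claim necessity for a prescribed space, for continuous mappings, or without right cancellation.

If $4\varepsilon_n\le\theta_n$ for all $n$, then (8) holds with $\rho=0$, and $E$ is a Hilbert space. Every trapped sequence has a subsequence of this kind. So, for $S$ as in Theorem 3.6, all subsequences of $\{\mu_n\}$ give convergence for all such problems in Hilbert spaces exactly when no subsequence is trapped.

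**Remark 3.8.** In Corollary 3.4 it is not enough to test invariance on a translation invariant space containing the functions $s\mapsto\phi(v,T(s)x)$.

To see this, let $S=\mathbb N_0=\{0,1,2,\dots\}$ and let $p_n$ be the $n$th prime. Let $\mu_n$ be uniform on $\{0,p_n,\dots,(n-1)p_n\}$. These means are asymptotically invariant on the space $X$ of sums of a periodic sequence and a null sequence. The sets $B_n=p_n\mathbb N_0$ form a trap with $\varepsilon_n=0$, so the construction with $\rho=0$ gives failure in a Hilbert space.

In that construction norms are constant along orbits. Each orbit in a special block is periodic up to a weakly null sequence, and every other orbit converges weakly. Hence all the functions $s\mapsto\phi(v,T(s)x)$ lie in $X$.

## 4. Applications

Throughout this section we assume (H1)–(H3). We let $\mathcal S$ be a relatively nonexpansive representation on $C$ with $F=F(\mathcal S)\cap EP(f)\cap VI(A,C)\ne\emptyset$, and we take $T_n=T_{\mu_n}$ in (1).

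### 4.1. Semigroups which need not be amenable

The following theorem applies, for example, to free groups of finite rank at least two. These carry no asymptotically left invariant sequence of means.

**Theorem 4.1.** *Let $S$ be discrete. Then $x_n\to\Pi_Fx_0$ in each of the following cases.*

*(a) $S$ is a group with a finite symmetric generating set $W\ni e$, and $\mu_n$ is uniform on the ball $W^n$.*

*(b) $S$ is countable, $p$ is a probability distribution whose support generates $S$, and $\mu_n=\frac1n\sum_{k=0}^{n-1}p^{*k}$, where $p^{*k}$ is the $k$th convolution power.*

*Proof.* Suppose that $\mu_n(B_n)\to1$ for a trap with stabilizer $H$.

(a) We have $|W^n|\le|W|\,|W^{n-1}|$. So for large $n$, fewer than $\frac12|W^{n-1}|$ elements of $W^n$ lie outside $B_n$. For each $t\in W$ there is then $s\in W^{n-1}$ with $s,ts\in B_n$. Hence $W\subset H$.

(b) If $t\notin H$, then for large $n$
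$$p(t)\mu_n(B_n)\le(p*\mu_n)(S\setminus B_n)\le\mu_n(S\setminus B_n)+\tfrac1n.$$
Hence $p(t)=0$, and the support of $p$ lies in $H$.

In both cases $H=S$, which is impossible. So Theorem 3.1 applies. □

### 4.2. One-parameter semigroups

Let $S=[0,\infty)$ with its Borel sets. The averaging intervals below may be placed anywhere, and their lengths need not tend to infinity.

**Theorem 4.2.** *Let $\mu_n$ be normalized Lebesgue measure on a bounded interval $I_n\subset[0,\infty)$ of positive length. If $\limsup_n|I_n|>0$, then $x_n\to\Pi_Fx_0$.*

*Proof.* Suppose that $\mu_n(B_n)\to1$ for a trap with stabilizer $H$. Choose $l>0$ with $|I_n|\ge2l$ for infinitely many $n$. For these $n$ and $0\le t\le l$,
$$\mu_n(\{s:t+s\in B_n\})\ge\mu_n(B_n)-\tfrac12.$$
So $t+B_n$ meets $B_n$ once $\mu_n(B_n)>\frac34$. Hence $[0,l]\subset H$, and $H=S$, a contradiction. Apply Theorem 3.1. □

### 4.3. Weighted averages of the iterates of one mapping

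Let $S=\mathbb N_0$, so that a representation is a mapping $T$ all of whose powers are relatively nonexpansive. Let $w_{n,k}\ge0$ with $\sum_kw_{n,k}=1$, and put
$$T_nx=J^{-1}\sum_{k\ge0}w_{n,k}JT^kx.$$

**Theorem 4.3.** *The scheme (1) converges strongly to $\Pi_Fx_0$ for all spaces, mappings $T$ and data as above if and only if both of the following hold:*

*(a) $\liminf_n\sum_kw_{n,mk}<1$ for every integer $m\ge2$;*

*(b) $\limsup_n\omega_n(t)>0$ for some integer $t\ge1$, where $\omega_n(t)=w_{n,t}+\sum_k\min\{w_{n,k},w_{n,k+t}\}$.*

*Proof.* Let $\mu_n$ be the mean with weights $w_{n,k}$. By Theorems 3.1 and 3.6, it suffices to show that $\{\mu_n\}$ is trapped exactly when (a) or (b) fails.

If (a) fails for $m$, use the trap $B_n=m\mathbb N_0$.

If (b) fails, choose $m_n\to\infty$ so slowly that $\sum_{t=1}^{m_n}\omega_n(t)\to0$. Delete from $\mathbb N_0$ the integers $1,\dots,m_n$. From each pair $\{k,k+t\}$ with $k\ge1$ and $1\le t\le m_n$, delete also a member of least weight. The remaining set $B_n$ contains $0$, its elements are more than $m_n$ apart, and $\mu_n(B_n)\to1$. These sets form a trap.

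Conversely, let $\mu_n(B_n)\to1$ for a trap with stabilizer $H$. Suppose first that $H=\{0\}$, and fix $t\ge1$. For large $n$ we have $t\notin B_n$, and each pair $\{k,k+t\}$ has a member outside $B_n$. Hence $\omega_n(t)\le3(1-\mu_n(B_n))\to0$, and (b) fails.

Otherwise let $m$ be the least positive element of $H$. Then $m\ge2$ and $m\mathbb N_0\subset B_n$. For large $n$, the sets $t+B_n$ with $1\le t<m$ are disjoint from $B_n$. Thus $B_n=m\mathbb N_0$, and (a) fails. □

For example, equal weights on the two exponents $n$ and $n+1$ always give convergence. So do equal weights on $1,3,\dots,2n-1$. Equal weights on the squares $1,4,\dots,n^2$ can fail.
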